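# A sharp threshold for selecting weak gene-environment interactions among independent variants under sequential genotyping

Claude

*Autonomous unpublished manuscript*

Running head: Optimal genotyping for nonlinear G×E selection

## Abstract

Varying-coefficient models classify genetic variants as having varying, constant or zero effects along a continuous environment. We ask how weak these effects can be when phenotype and environment are recorded for $N$ individuals, of whom any $n$ may be genotyped. We assume independent variants, an independent uniform environment, a known error density with Lipschitz score, Sobolev coefficients of integer order $r\ge2$, and a small total genetic variance. The number $d$ of variants is polynomial in $n$, and at most $v\le \min(d/2,n^{1/2-1/(4r)})$ of them interact. For $N$ between an explicit multiple of $n$ and $n^{1+1/(2r)-c}$, we find the threshold for exact classification, including its constant. Below it, the worst-case success probability of every sequential genotyping procedure tends to zero. Above it, a sample chosen before any genotype is seen suffices. Under a uniqueness condition, we also identify the residual distribution that every nearly optimal procedure must sample at least favorable parameters. For normal errors it consists of the upper and lower 10.3% tails. For $t(3)$ errors it excludes the extremes.

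**Key words:** Minimax lower bound; Nonlinear gene-environment interaction; Selective genotyping; Sequential design; Varying-coefficient model

## 1 Introduction

The effect of a genetic variant on a trait may change with the environment. For a continuous exposure, such gene-environment (G×E) interaction is naturally described by the varying-coefficient model of Hastie and Tibshirani [2]. Wu, Zhong and Cui [1] fitted this model to a whole gene set and proposed a two-stage SCAD procedure to separate varying, constant and zero effects. Their consistency theory concerns fixed coefficient functions, a fixed number of variants and a random sample. It does not say how small the effects may be.

Their application suggests that the sample itself could be improved. The phenotype is birth weight and the environment is the mother's body mass index, and both can be recorded for many more births than can be genotyped. Moreover, the data come from a study of babies who are large or small for gestational age. To see how far the classification result of [1] can be improved, one should therefore optimize both the analysis and the choice of whom to genotype.

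For high dimensional varying-coefficient models, Lian [3] studied the identification of constant and zero coefficients, and Klopp and Pensky [4] obtained minimax estimation rates. In Gaussian white noise, exact constants are known for detection (Ermakov [5], Ingster and Suslina [6]) and for selection of additive components (Ingster and Stepanova [7], Butucea and Stepanova [8]). These works take the observations as given. Selective genotyping has been studied for parametric effects, for example by Lander and Botstein [9], Darvasi and Soller [10], Sen et al [11] and Bjørnland et al [12], and optimal two-phase designs by Tao et al [13]. In property testing, Balcan et al [14] choose labels from an unlabeled pool. Diakonikolas et al [15] concentrate on part of the domain to create collisions, so that power depends on a product of two sample sizes. The product $nN$ below has the same origin.

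In this work we find the exact threshold, show that sequential sampling cannot lower it, and identify the optimal sample. Our assumptions, (A1)–(A4) below, require independent variants and environment, a known error density $f$, a small total genetic variance, and polynomial relations among $n,N,d,v$. Suppose that $N/n$ exceeds an explicit constant. Then effects of size $\rho$, in a Sobolev ball of order $r$ and radius $L$, become classifiable at
$$
\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}}\;\kappa\, nN\,\frac{\rho^{4+1/r}}{L^{1/r}}=\Big(\sqrt{2\log d}+\sqrt{2\log v}\Big)^2, \tag{1}
$$
where
$$
\kappa=\max_{\theta>0}\,4\theta\, E\{\psi(\varepsilon)^2-\theta\}_+,\qquad \psi=-f'/f .
$$
The factor depending on $r$ and the right side of (1) are those of the white noise theory [5–8]. The constant $\kappa$ measures the value of choosing the sample.

The main difficulty is the lower bound. A sequential procedure can return to environments where the first genotypes look promising, and in other sparse problems adaptive sampling removes the factor $\log d$ altogether (Castro [16]). We prove that in our least favorable model a procedure can steer information toward only polylogarithmically many variants (Lemma 4). Below the threshold, polynomially many variants are ambiguous, so steering does not help.

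Section 2 gives the model, the procedure and the theorems. Section 3 evaluates the design for the two error distributions used in [1], and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Statistical Method

### 2.1 Varying-coefficient model with a genotyping budget

The cohort consists of $N$ independent copies of $(\mathbf X,Y,Z)$, where
$$
Y=\beta_0(Z)+\sum_{j=1}^d\beta_j(Z)X_j+\varepsilon . \tag{2}
$$
As in [1], $\mathcal V$, $\mathcal C$ and $\mathcal Z$ are the sets of $j\ge1$ with nonconstant, nonzero constant and zero coefficients.

A *procedure* first observes all the *records* $(Y_i,Z_i)$, $i\le N$. It then picks at most $n$ distinct individuals, one at a time, and observes the whole vector $\mathbf X_i$ of each. A pick may depend on the records, on earlier genotypes and on independent randomization. The set picked is denoted by $\mathcal S$, and the output by $(\hat{\mathcal V},\hat{\mathcal C},\hat{\mathcal Z})$. The procedure is *two-phase* if $\mathcal S$ is chosen without using any genotype.

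For a Borel set $\mathcal A$ of residual values with positive probability, define
$$
q_{\mathcal A}=P(\varepsilon\in\mathcal A),\qquad I_{\mathcal A}=E[\psi(\varepsilon)^2 1\{\varepsilon\in\mathcal A\}],\qquad \kappa_{\mathcal A}=I_{\mathcal A}^2/q_{\mathcal A}.
$$
Let $F(\theta)=4\theta E\{\psi(\varepsilon)^2-\theta\}_+$, let $\theta_*$ maximize $F$, and put $\mathcal A_*=\{y:\psi(y)^2>\theta_*\}$. Lemma 1 shows that $\kappa=\kappa_{\mathcal A_*}=\max_{\mathcal A}\kappa_{\mathcal A}$.

Write
$$
C_r=\frac{\pi(2r+1)}{(4r+1)^{1+1/(2r)}},\qquad u_*=\sqrt{2\log d}+\sqrt{2\log v},\qquad 
\rho_{\mathcal A}=\Big(\frac{L^{1/r}u_*^2}{C_r\kappa_{\mathcal A}\,nN}\Big)^{r/(4r+1)} .
$$
Then $\rho_*=\rho_{\mathcal A_*}$ solves (1). We also use $\rho_0=(nN)^{-r/(4r+1)}$ and $s=n\rho_0^2$.

### 2.2 Sampling and selection algorithm

Fix $\mathcal A$ with $I=I_{\mathcal A}>0$ and $q=q_{\mathcal A}$, and fix a target effect size $\rho$. The quantities $\iota,k,K,m,\sigma$ and the vector function $\mathbf e$ are specified in Section 2.3.

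**Step 1.** Set aside $\lceil N/\log n\rceil$ individuals. Let $\hat\beta_0$ be the average of their responses on each of $\lceil N^{1/4}\rceil$ equal intervals. For everyone else put
$$
\hat\varepsilon_i=Y_i-\hat\beta_0(Z_i),\qquad U_{ij}=X_{ij}\,\psi(\hat\varepsilon_i)1\{\hat\varepsilon_i\in\mathcal A\}/I .
$$
To *inspect* individual $i$ means to genotype that individual if $\hat\varepsilon_i\in\mathcal A$. In either case, inspection determines all the $U_{ij}$.

**Step 2.** Set aside and inspect $\lceil n/\log n\rceil$ further individuals. Let $\bar U_j$ be their average of $U_{ij}$.

**Step 3.** Divide $[0,1]$ into $k$ equal windows. For a remaining individual in window $w$, put
$$
\xi_{ij}=(U_{ij}-\bar U_j)\,\mathbf e(kZ_i-w+1).
$$
Draw $K$ windows uniformly without replacement, and inspect the first $m$ remaining individuals (in order of index) in each. Let $T_j$ be the average of $\xi_{ij}^T\xi_{i'j}$ over the $K\binom m2$ pairs of these individuals that share a window.

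**Step 4.** Let $a_0=s^{3/4}\rho_0$. For each $a\in\{a_0,2a_0,4a_0,\dots\}$ with $a\le1$, draw $\lceil a^2\rho_0^{-2}\log^3n\rceil$ windows uniformly with replacement. Inspect the first $\lceil a^{-2}\log^2n\rceil$ remaining individuals in each. Flag $j$ if one of these groups has an average of $\xi_{ij}$ with norm above $a/2$.

**Step 5.** Put $j$ in $\hat{\mathcal V}$ if it is flagged or if $T_j>(1+\iota)\sigma\sqrt{2\log d}$. Otherwise put it in $\hat{\mathcal C}$ if $|\bar U_j|>\rho/2$, and in $\hat{\mathcal Z}$ if not.

The procedure is two-phase. If an interval or window has too few members, or if the budget would be exceeded, it genotypes nobody and returns an arbitrary answer. Step 4 catches narrow interactions that Step 3 could miss. Its allocation over scales is Levin's work investment strategy from property testing [17].

### 2.3 Selection of tuning parameters

Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $L_2[0,1]$ for the form $\int(g^{(r)})^2$ on the Sobolev space $H^r[0,1]$, with eigenvalues $\Lambda_1\le\Lambda_2\le\cdots$. Each $e_l$ is bounded. Periodic functions have codimension $r$ in $H^r[0,1]$, so the min-max principle gives $\Lambda_l^{1/(2r)}=\pi l+O(1)$.

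Fix a small $\iota>0$ and a large $\Lambda$. We use the weights $\nu_l=(1-\Lambda_l/\Lambda)_+$ of [5], and let $\mathbf e$ be the finite vector with entries $\sqrt{\nu_l}\,e_l$, $\nu_l>0$. Set
$$
k=\Big\lceil\Big\{\frac{(4r+1)L^2}{\Lambda\rho^2}\Big\}^{1/(2r)}\Big\rceil,\quad 
m=\Big\lfloor\frac{(1-\iota)N}{k}\Big\rfloor,\quad 
K=\Big\lfloor\frac{(1-\iota)nk}{qN}\Big\rfloor,\quad 
\sigma^2=\frac{2\sum_l\nu_l^2}{I^2Km^2}. \tag{3}
$$

### 2.4 Asymptotic Results

Limits are taken as $n\to\infty$. The integer $r\ge2$, the density $f$ and the positive constants $L,C_0,c_0$ are fixed.

**(A1)** $Z,X_1,\dots,X_d,\varepsilon$ are independent, $Z$ is uniform on $[0,1]$, $EX_j=0$, $EX_j^2=1$ and $|X_j|\le C_0$.

**(A2)** The error has mean zero, finite variance and a known differentiable density $f>0$ whose score $\psi=-f'/f$ is Lipschitz.

**(A3)** $n\le N\le n^{1+1/(2r)-c_0}$, $\ n^{c_0}\le d\le n^{1/c_0}$, and $1\le v\le\min(d/2,\,n^{1/2-1/(4r)})$.

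**(A4)** The coefficients lie in the class $\mathcal B(\rho)$ defined by the following conditions.

- $\beta_0$ is $L$-Lipschitz, and $\beta_j\in H^r[0,1]$ with $\|\beta_j^{(r)}\|_2\le L$ for $j\ge1$.
- $|\mathcal V|\le v$, and $\|\beta_j-\int\beta_j\|_2\ge\rho$ for $j\in\mathcal V$.
- $|\beta_j|\ge\rho$ for $j\in\mathcal C$.
- $\sup_z\sum_{j\ge1}\beta_j(z)^2\le\rho_0$.

(A1) describes common variants in linkage equilibrium, standardized with known allele frequencies. (A2) covers normal errors and $t$ errors with more than two degrees of freedom. (A3) allows $d$ to be much larger than $n$. The last condition in (A4) bounds the variance explained by the gene set. The bound $\rho_0$ is far larger than the variance $v\rho_*^2$ of $v$ effects at the threshold.

**Theorem 1.** Assume (A1)–(A3) and fix $\eta\in(0,1)$. For every sequence of procedures, sequential or not,
$$
\inf_{\beta\in\mathcal B((1-\eta)\rho_*)}P_\beta(\hat{\mathcal V}=\mathcal V)\to0 .
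$$
If $N=n$, the same holds with $\rho_{\mathbb R}$ in place of $\rho_*$.

**Theorem 2.** Assume (A1)–(A3). Fix $\eta>0$ and $\mathcal A$ with $I_{\mathcal A}>0$, and suppose that $N\ge n/q_{\mathcal A}$. Let $\rho=(1+\eta)\rho_{\mathcal A}$. For $\iota$ small enough and $\Lambda$ large enough, the two-phase procedure of Section 2.2 satisfies
$$
\inf_{\beta\in\mathcal B(\rho)}P_\beta\{(\hat{\mathcal V},\hat{\mathcal C},\hat{\mathcal Z})=(\mathcal V,\mathcal C,\mathcal Z)\}\to1 .
$$

Taking $\mathcal A=\mathcal A_*$ shows that $\rho_*$ is the exact threshold whenever $N\ge n/q_{\mathcal A_*}$. Taking $N=n$ and $\mathcal A=\mathbb R$ gives the exact threshold for a random sample. Thus the choice of the sample replaces $\{nE\psi(\varepsilon)^2\}^2$ by $\kappa nN$.

The next theorem shows that the set $\mathcal A_*$ cannot be avoided.

**Theorem 3.** Assume (A1)–(A3), and suppose that $F$ has a unique maximizer. For every $\alpha>0$ there is $\eta>0$ with the following property. If a sequence of procedures has $P_\beta(\hat{\mathcal V}=\mathcal V)\to1$ uniformly on $\mathcal B((1+\eta)\rho_*)$, then along some sequence of parameters in that class, with probability tending to one,
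$$
\sup_y\Big|\frac1n\sum_{i\in\mathcal S}1\{Y_i-\beta_0(Z_i)\le y\}-P(\varepsilon\le y\mid\varepsilon\in\mathcal A_*)\Big|\le\alpha .
$$

## 3 Numerical Illustration

By Lemma 1, the optimal set satisfies $I_{\mathcal A_*}=2\theta_*q_{\mathcal A_*}$. We solve this equation for the two error distributions of [1].

For $N(0,1)$ errors, $\mathcal A_*=\{|y|>x\}$, where $1/x+f(x)/P(\varepsilon>x)=2x$. The root is unique because the normal hazard function has derivative less than one.

For $t(3)$ errors, $\psi(y)=4y/(3+y^2)$. The substitution $y=\sqrt3\tan\vartheta$ shows that the set $\{\psi^2>\theta\}$ of probability $q$ has $\theta=\frac23(1+\cos\pi q)$ and $I=\frac23(q+\pi^{-1}\sin\pi q)$. The equation becomes $1+2\cos\pi q-\sin(\pi q)/(\pi q)=0$. Its left side decreases on $(0,2/3)$ and is negative on $[2/3,1]$, so again the root is unique.

Table 1: Optimal residual sets and values of $\kappa_{\mathcal A}$ (rounded).

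| Error | $\mathcal A_*$ | $q_{\mathcal A_*}$ | $\kappa$ | $\kappa_{\mathcal A}$, outer deciles | $\kappa_{\mathbb R}$ |
|---|---|---|---|---|---|
| $N(0,1)$ | $\lvert y\rvert>1.266$ | 0.206 | 2.112 | 2.111 | 1 |
| $t(3)$ | $0.602<\lvert y\rvert<4.981$ | 0.574 | 0.605 | 0.234 | 0.444 |

The budget required in Theorem 2 is inversely proportional to $\kappa_{\mathcal A}$. With normal errors, genotyping the top and bottom deciles within randomly chosen windows is therefore more than 99.9% efficient. These happen to be the percentiles that conventionally define large and small for gestational age. With $t(3)$ errors, the same rule is less efficient than genotyping everyone in the chosen windows.

The optimal tail fraction does not shrink as $N/n$ grows. A larger cohort should be used to sample fewer windows. In particular, if $N/n\to\infty$, Theorem 3 shows that genotyping the $n$ most extreme residuals does not attain the threshold.

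## 4 Discussion

Ranking individuals by their squared score is familiar from parametric design [11, 13]. There, information is additive, and one maximizes the information per genotype, $I_{\mathcal A}/q_{\mathcal A}$. Evidence for a weak interaction of unknown shape comes from pairs of individuals with similar environments. This changes the criterion to $I_{\mathcal A}^2/q_{\mathcal A}$, whose maximizer does not depend on the budget.

Theorem 1 remains valid for any larger model, including models that allow linkage disequilibrium or an unknown error law. We have proved attainment only under (A1)–(A4), with $f,r,L$ and $\rho$ known. Correlated variants or large main effects may change the constant. We make no claim for a fixed number of variants, where Lemma 4 says nothing. Finally, several remainder terms are powers of $1/s$, and $s\le n^{1/9}$, so the asymptotic formulas need not be accurate at moderate sample sizes.

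## Appendix: Technical Proofs

### Useful notations and lemmas

The positive constants $c,C$ may depend on all fixed quantities, while $C'$ depends only on $r$. The notation $\tilde O$ hides constants and powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Polynomially many such events may be intersected, since all our bounds are uniform. Matrices carry the Frobenius inner product.

Throughout, $\rho\asymp\rho_*\asymp\rho_0(\log n)^{r/(4r+1)}$ and $k\asymp\rho^{-1/r}$. By (A3),
$$
n^c\le s\le n^{1/9},\quad \rho_0\le 1/s,\quad Nv^2\rho_0^4\le s^{-1/(2r)},\quad N^{-1/2}\le n^{-c}\rho_0,\quad n^c\le k=o(\sqrt N). \tag{B.1}
$$
Up to powers of $\log n$, the ratio $\rho^2N/k$ has order $1/s$, and $nk/N$ has order $s^2$.

We use the Azuma–Hoeffding inequality in the following form. If a martingale $M$ starts at zero and has increments bounded by predictable quantities $b_t$, then
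$$
P\Big(\max_t|M(t)|\ge x,\ \sum_tb_t^2\le y\Big)\le2e^{-x^2/(2y)} . \tag{B.2}
$$

**Lemma 1.** Under (A2), uniformly in $x$ and $y$,
$$
f(y-x)/f(y)=\exp\{x\psi(y)+O(x^2)\}, \tag{B.3}
$$
and $\psi(\varepsilon)$ is sub-Gaussian. The function $F$ attains its maximum. At any maximizer $\theta_*$ we have $P\{\psi(\varepsilon)^2=\theta_*\}=0$, $I_{\mathcal A_*}=2\theta_*q_{\mathcal A_*}$, and $\kappa=\kappa_{\mathcal A_*}=\max_{\mathcal A}\kappa_{\mathcal A}$.

*Proof.* Integrating the Lipschitz function $\psi$ gives (B.3). Integrating (B.3) against $f$ gives $Ee^{x\psi(\varepsilon)}\le e^{Cx^2}$. Hence $F$ is continuous and vanishes at $0$ and $\infty$. It is not identically zero.

At a maximizer, the one-sided derivatives of $F$ give
$$
\theta_*P(\psi^2\ge\theta_*)\le E(\psi^2-\theta_*)_+\le\theta_*P(\psi^2>\theta_*).
$$
So there is no atom at $\theta_*$, $I_{\mathcal A_*}=2\theta_*q_{\mathcal A_*}$, and $\kappa=4\theta_*^2q_{\mathcal A_*}=\kappa_{\mathcal A_*}$. For any $\mathcal A$, the choice $\theta=I_{\mathcal A}/(2q_{\mathcal A})$ gives $F(\theta)\ge4\theta(I_{\mathcal A}-\theta q_{\mathcal A})=\kappa_{\mathcal A}$. □

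For the next lemma, divide $[0,1]$ into $k'$ equal bins, and put $\bar N=N/k'$ and $\psi_i=\psi(Y_i)$. Given a sample $\mathcal S$, let $n_b$ be its size in bin $b$, and define
$$
x_b=\frac{n_b}{\bar N},\qquad y_b=\frac1{\bar N}\sum_{i\in\mathcal S\cap b}\psi_i^2,\qquad \kappa_b=\frac{y_b^2}{x_b},\qquad \hat\kappa=\sum_b\frac{n_b}n\kappa_b,
$$
with $0/0=0$. If $y_b>0$, put $\theta_b=y_b/(2x_b)$. Let $\Delta_b$ be $\bar N^{-1}\sum|\psi_i^2-\theta_b|$, where the sum is over those $i$ in bin $b$ for which exactly one of "$i\in\mathcal S$" and "$\psi_i^2>\theta_b$" holds.

**Lemma 2.** Suppose that $Y\sim f$ is independent of $Z$ and that $k'^2=o(N)$. Uniformly over all $\mathcal S$ and all bins with $y_b>0$,
$$
\kappa_b=F(\theta_b)-4\theta_b\Delta_b+o_p(1).
$$
In particular, $\hat\kappa\le\kappa+o_p(1)$ uniformly over $|\mathcal S|\le n$.

*Proof.* Put $F_b(\theta)=4\theta\bar N^{-1}\sum_{i\in b}(\psi_i^2-\theta)_+$. By the definition of $\Delta_b$,
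$$
y_b-\theta_bx_b=F_b(\theta_b)/(4\theta_b)-\Delta_b .
$$
Multiplying by $4\theta_b$ gives $\kappa_b=F_b(\theta_b)-4\theta_b\Delta_b$.

For a fixed $g$ with $Eg(Y)^2<\infty$, Chebyshev's inequality and $k'/\bar N\to0$ give
$$
\max_b\Big|\bar N^{-1}\sum_{i\in b}g(Y_i)-Eg(Y)\Big|=o_p(1). \tag{B.4}
$$
The map $\theta\mapsto4\theta(x-\theta)_+$ is $4x$-Lipschitz and is at most $x^21\{x>\theta\}$. Applying (B.4) on a finite grid of values of $\theta$, and to these two bounds, gives $\max_b\sup_\theta|F_b(\theta)-F(\theta)|=o_p(1)$. □

**Lemma 3.** For every $\iota>0$ there is a smooth function $\phi:(0,1)\to\mathbb R^D$ of compact support, with $\int|\phi|^2=1$, such that
$$
A_1=\int|\phi^{(r)}|^2\quad\text{and}\quad A_2=\sup_x\int\{\phi(x)^T\phi(y)\}^2dy
$$
satisfy $A_2A_1^{1/(2r)}\le2(1+\iota)C_r$.

*Proof.* Take a smooth $0\le g\le1$ of compact support in $(0,1)$. Let $\phi$ have entries $\sqrt{2p_l}\,g(x)\cos2\pi lx$ and $\sqrt{2p_l}\,g(x)\sin2\pi lx$, where $p_l=1-(l/H)^{2r}$ and $1\le l\le H$. As $H\to\infty$,
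$$
A_0:=\int|\phi|^2\sim\frac{4rH}{2r+1}\int g^2,\qquad \frac{A_1}{A_0}\sim\frac{(2\pi H)^{2r}}{4r+1},\qquad A_2\le2\sum_lp_l^2\sim\frac{16r^2H}{(2r+1)(4r+1)} .
$$
Thus $\limsup (A_2/A_0^2)(A_1/A_0)^{1/(2r)}\le2C_r/(\int g^2)^2$. Take $\int g^2$ close to one, then take $H$ large, and divide $\phi$ by $\sqrt{A_0}$. □

### Proof of Theorem 1

Parts (A)–(E) apply to any $\rho\asymp\rho_*$ and any fixed $\iota\in(0,1/8)$.

**(A) A prior and a surrogate model.** Take $\phi$ from Lemma 3, and set
$$
\delta=(1+\iota)\rho,\qquad k=\big\lfloor\{(1-\iota)L^2/(A_1\delta^2)\}^{1/(2r)}\big\rfloor .
$$
Let $v'=v$ if $\sqrt{2\log v}>\iota u_*/2$, and let $v'=1$ otherwise. Draw a set $S$ of $v'$ variants uniformly at random. Put $\beta_0=0$, and $\beta_j=0$ for $j\notin S$. For $j\in S$ and $z$ in the $w$th of $k$ equal windows, put
$$
\beta_j(z)=\delta\,\zeta_{jw}^T\phi(kz-w+1),
$$
where the $\zeta_{jw}$ are independent and uniform on $\{-1,1\}^D$.

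By Hoeffding's inequality over the windows, w.o.p. every $j\in S$ has $\|\beta_j-\int\beta_j\|_2\ge\rho$ and $\|\beta_j^{(r)}\|_2\le L$. Also $\sum_j\beta_j^2\le Cv\rho^2\le\rho_0$ by (B.1). So w.o.p. $\beta\in\mathcal B(\rho)$ and $\mathcal V=S$.

Let $\bar\psi=\psi1\{|\psi|\le\log n\}$. In the *surrogate model*, $Y\sim f$ is independent of $Z$. Given $(Y,Z)$, the $X_j$ are independent, with densities $1+x\beta_j(Z)\bar\psi(Y)$ relative to their laws in (A1).

To compare the two models, put $G=\sum_j\beta_j(Z)X_j$. Under both, w.o.p. $|\psi(Y)|\le\log n$ and $|G|\le\sqrt v\rho\log n$. This follows from Lemma 1 and Hoeffding's inequality, since the conditional mean of $G$ in the surrogate model is $O(v\rho^2\log n)=o(\sqrt v\rho)$. On this event, by (B.3), both densities relative to the model with $\beta=0$ have the form
$$
\exp\{G\psi(Y)+\tilde O(v\rho^2)\}.
$$
The squared Hellinger distance for one individual is therefore $\tilde O(v^2\rho^4)$, which is $o(1/N)$ by (B.1). So the two laws of the entire cohort are at total variation distance $o(1)$, uniformly over the prior. From now on we use the surrogate model.

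**(B) The information collected.** Let $\mathcal F_t$ be generated by the records, the randomization and the first $t$ genotype vectors. Suppose that the $t$th pick is individual $i$, in window $w_t$. Denote its genotypes by $X_{tj}$, and put
$$
h_t=\delta\,\bar\psi(Y_i)\,\phi(kZ_i-w_t+1).
$$
Both $w_t$ and $h_t$ are predictable. After the procedure stops, put $h_t=0$ and use independent dummy genotypes up to time $n$. Define
$$
\Gamma_w(t)=\sum_{t'\le t,\ w_{t'}=w}h_{t'}h_{t'}^T,\qquad \Gamma(t)=\bigoplus_w\Gamma_w(t),\qquad J=\tfrac12\|\Gamma(n)\|^2 .
$$

Divide each window into $B$ equal bins. Let $R_{bb'}$ be the supremum of $\{\phi(x)^T\phi(y)\}^2$ over bins $b$ and $b'$, in local coordinates. For a large fixed $B$, uniform continuity shows that the symmetric matrix $R$ has row sums at most $(1+\iota)BA_2$. With $k'=kB$ in the notation of Lemma 2,
$$
2J\le(1+\iota)\delta^4BA_2\sum_b(\bar Ny_b)^2=(1+\iota)\delta^4A_2\,nN\hat\kappa/k .
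$$
By Lemma 3 and the definitions of $k$ and $\rho_*$, for large $n$,
$$
J\le(1+C'\iota)\,\frac{\hat\kappa}\kappa\Big(\frac\rho{\rho_*}\Big)^{4+1/r}u_*^2 . \tag{B.5}
$$

Put $J_*=(1-4\iota)u_*^2$. In (C)–(E) we prove that, under the prior,
$$
P(\hat{\mathcal V}=S,\ J\le J_*)\to0 . \tag{B.6}
$$
To do so, we may stop the procedure just before a pick that would make $\frac12\|\Gamma(t)\|^2$ exceed $J_*$. Since $\|\Gamma(t)\|$ increases, this changes nothing on $\{J\le J_*\}$. We also stop at once if some window has more than $2N/k$ members, an event of vanishing probability.

We thus assume that $J\le J_*$ always. With $\tau_w=n^{-1}+\operatorname{tr}\Gamma_w(n)$, we then have
$$
\max_t|h_t|+\max_w\tau_w=\tilde O(1/s),\qquad \sum_w\tau_w^2=O(\log n). \tag{B.7}
$$

Let $P_S$ be the law given $S$, with the $\zeta_{jw}$ integrated out. Its density relative to $P_\emptyset$ on $\mathcal F_t$ is $\prod_{j\in S}\mathcal L_j(t)$, where
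$$
\mathcal L_j(t)=\prod_wE_\zeta\prod_{t'\le t,\ w_{t'}=w}(1+X_{t'j}\zeta^Th_{t'}).
$$
Hence $\mathcal L_j(t)=\mathcal L_j(t-1)(1+X_{tj}m_{tj})$, where
$$
m_{tj}=h_t^T\,\frac{E_\zeta[\zeta\,\Pi(\zeta)]}{E_\zeta\Pi(\zeta)},\qquad \Pi(\zeta)=\prod_{t'<t,\ w_{t'}=w_t}(1+X_{t'j}\zeta^Th_{t'}).
$$
Note that $|m_{tj}|\le\sqrt D|h_t|$. Under $P_S$ and given $\mathcal F_{t-1}$, the $X_{tj}$ are independent. Their densities are $1+xm_{tj}$ for $j\in S$, and $1$ otherwise. The information collected about variant $j$ is measured by $J_j(t)=\sum_{t'\le t}m_{t'j}^2$.

**(C) Few variants can be steered.** Call $j$ *exceptional* if $|J_j(n)-J|>1$.

**Lemma 4.** Under $P_S$, uniformly in $S$ and in the procedure, w.o.p. there are only $\tilde O(1)$ exceptional variants.

*Proof.* Condition also on all the $\zeta_{jw}$. Given the past, the $X_{tj}$ are still independent, with means $O(|h_t|)$ and variances $\sigma_{tj}^2=1+O(|h_t|)$. Let $\tilde X_{tj}$ be their centered versions, and define the martingales
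$$
W_{jw}(t)=\sum_{t'\le t,\ w_{t'}=w}\tilde X_{t'j}h_{t'},\qquad 
M_{jw}(t)=W_{jw}(t)W_{jw}(t)^T-\sum_{t'\le t,\ w_{t'}=w}\sigma_{t'j}^2h_{t'}h_{t'}^T .
$$
Put $M_j=\bigoplus_wM_{jw}$, and write $\nabla$ for a one-step increment. Apply (B.2) to each coordinate of $W_{jw}$, with dyadic values of $y$ between $1/n$ and a constant. It follows that w.o.p., for all $j,w,t$,
$$
|W_{jw}(t)|\le\tau_w^{1/2}\log n,\qquad \|M_{jw}(t)\|=\tilde O(\tau_w),\qquad \|\nabla M_j(t)\|=\tilde O(|h_t|\tau_{w_t}^{1/2}). \tag{B.8}
$$
The last two bounds follow from the first.

Write $w=w_t$ and $W=W_{jw}(t-1)$. Then
$$
\Pi(\zeta)=\exp\{\zeta^TW+O(\tau_w)\}=1+\zeta^TW+\tilde O(\tau_w),
$$
so $m_{tj}=h_t^TW+\tilde O(|h_t|\tau_w)$. Replacing $m_{tj}^2$ by $(h_t^TW)^2$ changes $J_j(n)$ by $\tilde O(\sum_w\tau_w^{5/2})$, which is $o(1)$ by (B.7). Therefore
$$
J_j(n)=\{1+\tilde O(1/s)\}\sum_t\langle\nabla\Gamma(t),\Gamma(t-1)\rangle+\sum_t\langle\nabla\Gamma(t),M_j(t-1)\rangle+o(1).
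$$
The first sum equals $J-\frac12\sum_t|h_t|^4$, and $\sum_t|h_t|^4=\tilde O(n\rho^4)=o(1)$. By summation by parts, the second sum equals
$$
\langle\Gamma(n),M_j(n)\rangle-\sum_t\langle\Gamma(t),\nabla M_j(t)\rangle .
$$

The last sum is a martingale, because $\Gamma(t)$ is predictable. For $j\ne j'$, the process $\langle M_j(t),M_{j'}(t)\rangle$ is also a martingale, by conditional independence. The increments of both have predictable bounds that are $\tilde O(|h_t|\tau_{w_t}^{3/2})$ on the event (B.8). The squares of these bounds sum to $\tilde O(\sum_w\tau_w^4)=\tilde O(s^{-2})$. By (B.2), both martingales are $\tilde O(1/s)$ w.o.p.

At time $n$ we have thus shown, simultaneously for all $j\ne j'$, that
$$
J_j(n)=J+\langle\Gamma,M_j\rangle+o(1),\qquad \|M_j\|^2=\tilde O(1),\qquad |\langle M_j,M_{j'}\rangle|=\tilde O(1/s).
$$
We finish with the usual Bessel argument for almost orthogonal vectors. Suppose that $p$ variants are exceptional, and sum their matrices $M_j$ with the signs of $\langle\Gamma,M_j\rangle$. The Cauchy–Schwarz inequality gives
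$$
p^2/4\le\|\Gamma\|^2\,\Big\|\sum\pm M_j\Big\|^2=\tilde O(p+p^2/s).
$$
Since $s\ge n^c$, it follows that $p=\tilde O(1)$. □

**(D) Many variants are ambiguous.** We change measure to a hypothesis intermediate between null and varying, as in sphere-packing arguments [18].

**Lemma 5.** Let $\mathcal H$ be $S$ or its complement, and put $\omega=1$ or $0$ accordingly. Suppose that $|\mathcal H|\ge n^c$, $\lambda\in[0,1]$ and
$$
(\lambda-\omega)^2J_*/2\le(1-2\iota)\log|\mathcal H| .
$$
Then, with $P_S$-probability tending to one uniformly in $S$, at least $|\mathcal H|^\iota/5$ indices $j\in\mathcal H$ satisfy
$$
|\log\mathcal L_j(n)-(\lambda-\tfrac12)J|\le2(\log n)^{2/3}. \tag{B.9}
$$

*Proof.* For $j\in\mathcal H$, the process
$$
\mathcal E_j(t)=\prod_{t'\le t}\frac{1+\lambda X_{t'j}m_{t'j}}{1+\omega X_{t'j}m_{t'j}}
$$
is a positive $P_S$-martingale with mean one. Say that $j$ is *stopped* at the first time that $\mathcal E_j(t)>|\mathcal H|^{1-\iota}$ or $J_j(t)>J_*+1$. Let $t_j$ be that time, or $n$ if there is none, and put $\mathcal E_j^*=\mathcal E_j(t_j)$.

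For large $n$ we have $\mathcal E_j^*\le2|\mathcal H|^{1-\iota}$ and $J_j(t_j)\le J_*+2$. The stopped martingales have conditionally independent increments, so the $\mathcal E_j^*$ are uncorrelated. Their average has mean one and variance at most $2|\mathcal H|^{-\iota}$, and hence tends to one in probability.

Let $Q_j$ have density $\mathcal E_j(n)$ relative to $P_S$. Under $Q_j$, the conditional mean of $X_{tj}$ is $\lambda m_{tj}$, and its conditional second moment is $1+\tilde O(1/s)$. Expanding the logarithm to second order and using Chebyshev's inequality for the martingale terms gives, for $x\in\{1,\lambda,\omega\}$,
$$
\sum_{t\le t_j}\log(1+xX_{tj}m_{tj})=(x\lambda-x^2/2)J_j(t_j)+O_{Q_j}(\sqrt{\log n}).
$$
Let $B_j$ be the event that one of
$$
|\log\mathcal E_j^*-\tfrac12(\lambda-\omega)^2J_j(t_j)|,\qquad |\log\mathcal L_j(t_j)-(\lambda-\tfrac12)J_j(t_j)|
$$
exceeds $(\log n)^{2/3}$. Then $E_S[\mathcal E_j^*1_{B_j}]=Q_j(B_j)\to0$ uniformly in $j$.

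It follows that $|\mathcal H|^{-1}\sum_j\mathcal E_j^*1_{B_j^c}\to1$ in probability. By the bound on $\mathcal E_j^*$, with probability tending to one at least $|\mathcal H|^\iota/4$ of the events $B_j^c$ occur. By Lemma 4, at least $|\mathcal H|^\iota/5$ of these indices are not exceptional.

For such an index, the hypothesis gives $\mathcal E_j^*\le|\mathcal H|^{1-\iota}$, and also $J_j(n)\le J+1\le J_*+1$. So it is never stopped, $t_j=n$, and (B.9) follows. □

**(E) Proof of (B.6).** First suppose that $\sqrt{2\log v}>\iota u_*/2$, so that $v'=v\ge n^c$. Take $\lambda=\sqrt{2\log d}/u_*$. Then
$$
\lambda^2J_*/2=(1-4\iota)\log d,\qquad (1-\lambda)^2J_*/2=(1-4\iota)\log v .
$$
Since $v\le d/2$, Lemma 5 applies both to $S$ and to its complement. With probability tending to one, (B.9) holds for some $j_0\in S$ and for at least $cd^\iota$ indices $j\notin S$.

The posterior probability of a set is proportional to the product of its likelihood ratios. Comparing $S$ with the sets obtained by exchanging $j_0$ for one of these indices shows that the posterior probability of $S$ is at most
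$$
p_n=Cd^{-\iota}\exp\{4(\log n)^{2/3}\}\to0 .
$$
On the other hand, the probability that $\hat{\mathcal V}$ is correct and has posterior probability at most $p_n$ is itself at most $p_n$. This proves (B.6) in the first case.

In the other case, $v'=1$ and $2\log d\ge(1-\iota)u_*^2$, so $J_*/2\le(1-3\iota)\log d$. Use the construction in Lemma 5 with $S=\emptyset$, $\mathcal H=\{1,\dots,d\}$ and $\lambda=1$. Then $Q_j=P_{\{j\}}$. If $j$ is stopped, then either $B_j$ occurs or $j$ is exceptional. Hence
$$
\frac1d\sum_jQ_j(\hat{\mathcal V}=\{j\})\le\max_jQ_j(B_j)+2d^{-\iota}\big(1+E_\emptyset\#\{\text{exceptional variants}\}\big)\to0 .
$$

**(F) Conclusion.** Take $\rho=(1-\eta)\rho_*$ and $\iota$ small in terms of $\eta$. By (B.5) and Lemma 2, $J\le J_*$ with probability tending to one. By (B.6) and part (A), the average success probability tends to zero in model (2), under a prior that gives $\mathcal B(\rho)$ mass tending to one.

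If $N=n$, we may assume that everyone is genotyped. Then (B.4) gives $\hat\kappa=\kappa_{\mathbb R}+o_p(1)$, and the same argument applies with $\rho=(1-\eta)\rho_{\mathbb R}$. □

### Proof of Theorem 2

All bounds below are uniform over $\mathcal B(\rho)$.

**(A) Preliminary estimates and the budget.** We have $E(Y\mid Z)=\beta_0(Z)$ and $\operatorname{Var}(Y\mid Z)\le C$. The bias of $\hat\beta_0$ is at most $LN^{-1/4}$. Chebyshev's inequality on each interval and (B.1) give
$$
P(\|\hat\beta_0-\beta_0\|_\infty^2>\rho_0)=\tilde O(N^{-1/2}/\rho_0)\to0 .
$$
Condition on a $\hat\beta_0$ outside this event. Given $Z=z$, we can write $\hat\varepsilon=\varepsilon+G$, where $G$ is independent of $\varepsilon$ and uniformly sub-Gaussian, $EG^2\le2\rho_0$, and $EX_jG=\beta_j(z)$.

Put $\chi=\psi1_{\mathcal A}/I$. Using (B.3) for $|x|\le1$, and the Lipschitz property of $\psi$ for $|x|>1$, we obtain
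$$
E\chi(\varepsilon+x)=E\chi(\varepsilon)+x+O(x^2),\qquad E\chi(\varepsilon+x)^2=I^{-1}+O(|x|+x^2),
$$
and $P(\varepsilon+x\in\mathcal A)=q+O(|x|)$. Consequently, uniformly in $z$,
$$
E(U_{ij}\mid z)=\beta_j(z)+O(\rho_0),\quad E(U_{ij}^2\mid z)=I^{-1}+o(1),\quad P(\hat\varepsilon_i\in\mathcal A\mid z)=q+o(1). \tag{B.10}
$$
The $U_{ij}$ are uniformly sub-Gaussian given $Z_i$. Since $s\ge n^c$, w.o.p. $\max_j|\bar U_j-\int\beta_j|\le C\rho_0=o(\rho)$. Thus Step 5 separates $\mathcal C$ from $\mathcal Z$, and it remains to prove that $\hat{\mathcal V}=\mathcal V$.

W.o.p. every window has at least $m$ remaining members. Condition on such window labels and on $\bar U_j$ satisfying the bound above. We have $K\le k$ because $N\ge n/q$. Up to logarithms, $K$ has order $s^2$ and $m$ has order $1/(s\rho_0^2)$. In particular, the groups in Step 4 have size at most $m$.

Steps 2 and 4 inspect $O(n/\log n)+\tilde O(n/s)=o(n)$ individuals. By (B.10), Step 3 genotypes $\{q+o_p(1)\}Km\le\{(1-\iota)^2+o_p(1)\}n$ individuals. So the budget is respected with probability tending to one.

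**(B) The signal.** Within window $w$, the $\xi_{ij}$ are independent, identically distributed and uniformly sub-Gaussian. By (B.10), their mean $\gamma_{jw}$ is $o(1)$ and their covariance is $\operatorname{diag}(\nu_l)/I+o(1)$. If $j\notin\mathcal V$, then $\max_w|\gamma_{jw}|\le C\rho_0$.

For $j\in\mathcal V$, let $b_{wl}$ be the coefficients of $\beta_j-\int\beta_j$ in the basis $(e_l)$, after window $w$ is rescaled to $[0,1]$. Since $\nu_l\ge1-\Lambda_l/\Lambda$,
$$
\frac1k\sum_{w,l}\nu_lb_{wl}^2\ge\rho^2-\frac{L^2}{\Lambda k^{2r}}\ge\frac{4r}{4r+1}\rho^2=:\mu_* .
$$
By (B.10) and $\rho_0=o(\rho)$, it follows that $k^{-1}\sum_w|\gamma_{jw}|^2\ge(1-o(1))\mu_*$.

W.o.p. every group average in Step 4 is within $a/4$ of its mean. Then no $j\notin\mathcal V$ is flagged. Now let $j\in\mathcal V$, and suppose first that
$$
k^{-1}\sum_w|\gamma_{jw}|^21\{|\gamma_{jw}|>a_0\}\ge\rho_0^2 .
$$
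At one of the $O(\log n)$ levels $a$, a fraction at least $c\rho_0^2/(a^2\log n)$ of the windows have $|\gamma_{jw}|>a$. W.o.p. Step 4 draws such a window and flags $j$.

Otherwise, the numbers $|\gamma_{jw}|^21\{|\gamma_{jw}|\le a_0\}$ lie in $[0,a_0^2]$ and have average $\bar\mu\ge(1-o(1))\mu_*$. Let $\mu_j$ be the average of $|\gamma_{jw}|^2$ over the windows of Step 3. Chernoff's bound, which remains valid for sampling without replacement [19, Theorem 4], gives
$$
P\{\mu_j\le(1-x)\bar\mu\}\le\exp\{-x^2K\bar\mu/(2a_0^2)\}.
$$
Here $K\bar\mu/a_0^2\ge s^{1/3}$ for large $n$. Taking $x=1/\log n$, we conclude that w.o.p. every $j\in\mathcal V$ is flagged or has $\mu_j\ge(1-o(1))\mu_*$.

**(C) The noise.** Condition on the windows of Step 3. Centering the $\xi_{ij}$ gives $T_j=\mu_j+T_j'+T_j''$, where $T_j'$ is linear and $T_j''$ is quadratic in the centered vectors. The linear term is sub-Gaussian with variance proxy $C\mu_j/(Km)\le C\mu_j/n$. So w.o.p. $|T_j'|\le\rho_0\sqrt{\mu_j}$.

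The quantity $mT_j''$ is an average of $K$ independent centered variables, each of the form
$$
\frac1{m-1}\Big\{\Big|\sum_i(\xi_{ij}-\gamma_{jw})\Big|^2-\sum_i|\xi_{ij}-\gamma_{jw}|^2\Big\}.
$$
These are uniformly sub-exponential, with variance $2\sum_l\nu_l^2/I^2+o(1)$. Their cumulant generating functions have uniformly bounded third derivatives near zero. Since $K\ge n^c$, Chernoff's bound gives
$$
P(\pm T_j''\ge x\sigma)\le\exp\{-(1-o(1))x^2/2\}\qquad\text{for }0\le x\le C\sqrt{\log n}. \tag{B.11}
$$

The eigenvalue asymptotics in Section 2.3 give
$$
\sum_l\nu_l^2\sim\frac{\Lambda^{1/(2r)}}\pi\cdot\frac{8r^2}{(2r+1)(4r+1)}\qquad(\Lambda\to\infty).
$$
Substituting in (3), we find
$$
\lim_{\Lambda\to\infty}\lim_{n\to\infty}\frac{\mu_*^2}{\sigma^2u_*^2}=(1-\iota)^3(1+\eta)^{4+1/r}.
$$
Choose $\iota$ and $\Lambda$ so that $\mu_*\ge(1+3\iota)\sigma u_*$ for large $n$. Note that $\sigma\sqrt{\log d}\asymp\rho^2$.

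For $j\notin\mathcal V$, we have $\mu_j+|T_j'|=O(\rho_0^2)=o(\sigma\sqrt{\log d})$. By (B.11), the probability of any false selection is at most $d^{1-(1+\iota)^2+o(1)}+o(1)\to0$.

For $j\in\mathcal V$ with $\mu_j\ge(1-o(1))\mu_*$, we have $\mu_j+T_j'\ge(1+2\iota)\sigma u_*$. Missing such a $j$ requires
$$
-T_j''\ge\sigma\big(\sqrt{2\log v}+\iota\sqrt{2\log d}\big).
$$
By (B.11), the union of these at most $v$ events has probability at most $d^{-\iota^2+o(1)}\to0$. □

### Proof of Theorem 3

Use the prior and the surrogate model from the proof of Theorem 1, with $\rho=(1+\eta)\rho_*$ and $\iota=\eta<1/8$. By hypothesis and part (A) of that proof, $P(\hat{\mathcal V}=S)\to1$. Then (B.6) gives $P(J>J_*)\to1$, and (B.5) gives $\hat\kappa\ge(1-C'\eta)\kappa$ with probability tending to one.

Call a bin *good* if $\kappa_b\ge(1-\sqrt\eta)\kappa$. By Lemma 2, every $\kappa_b$ is at most $\kappa+o_p(1)$. Since $\sum_bn_b\le n$, the good bins contain at least $\{1-C'\sqrt\eta-o_p(1)\}n$ sampled individuals. In every good bin, Lemma 2 also gives
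$$
F(\theta_b)\ge(1-\sqrt\eta)\kappa-o_p(1),\qquad 4\theta_b\Delta_b\le\sqrt\eta\,\kappa+o_p(1).
$$

Fix $0<x<\theta_*/2$. The function $F$ is continuous, vanishes at $0$ and $\infty$, and has a unique maximizer. So for small $\eta$, with probability tending to one, all good bins have $|\theta_b-\theta_*|\le x$ and $\Delta_b\le x^2$.

Consider a member of a good bin for which exactly one of "$i\in\mathcal S$" and "$Y_i\in\mathcal A_*$" holds. Either $|\psi_i^2-\theta_*|\le2x$, or this individual contributes at least $x/\bar N$ to $\Delta_b$. By (B.4), the number of such members is at most
$$
\bar N\big[x+P\{|\psi(\varepsilon)^2-\theta_*|\le2x\}+o_p(1)\big].
$$
By Lemma 1, the deterministic terms in the brackets tend to zero with $x$.

Next, (B.4) on a finite grid and monotonicity in $y$ give
$$
\max_b\sup_y\Big|\bar N^{-1}\sum_{i\in b}1\{Y_i\le y,\ Y_i\in\mathcal A_*\}-P(\varepsilon\le y,\ \varepsilon\in\mathcal A_*)\Big|=o_p(1).
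$$
Choose $x$ small and then $\eta$ small. With probability tending to one, the sampled responses in each good bin have an empirical distribution function within $\alpha/3$ of $P(\varepsilon\le y\mid\varepsilon\in\mathcal A_*)$, and the good bins contain at least $(1-\alpha/3)n$ sampled individuals. Since $\beta_0=0$, the inequality of the theorem follows.

By the total variation bound, it also holds with probability tending to one in model (2), averaged over the prior. The prior gives $\mathcal B(\rho)$ mass tending to one, so it holds along some sequence of parameters in $\mathcal B(\rho)$. □

## References

[1] C. Wu, P.-S. Zhong and Y. Cui. High dimensional variable selection for gene-environment interactions. Technical Report RM 701, Department of Statistics and Probability, Michigan State University.

[2] T. Hastie and R. Tibshirani. Varying-coefficient models. *J. Roy. Stat. Soc. B* 55: 757-796. 1993

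[3] H. Lian. Flexible shrinkage estimation in high-dimensional varying coefficient models. arXiv:1008.2271. 2010

[4] O. Klopp and M. Pensky. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Stat.* 43: 1273-1299. 2015

[5] M.S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35: 667-679. 1990

[6] Yu.I. Ingster and I.A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York. 2003

[7] Yu.I. Ingster and N.A. Stepanova. Adaptive variable selection in nonparametric sparse regression. *J. Math. Sci.* 199: 184-201. 2014

[8] C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. *Electron. J. Stat.* 11: 2321-2357. 2017

[9] E.S. Lander and D. Botstein. Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics* 121: 185-199. 1989

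[10] A. Darvasi and M. Soller. Selective genotyping for determination of linkage between a marker locus and a quantitative trait locus. *Theor. Appl. Genet.* 85: 353-359. 1992

[11] Ś. Sen, F. Johannes and K.W. Broman. Selective genotyping and phenotyping strategies in a complex trait context. *Genetics* 181: 1613-1626. 2009

[12] T. Bjørnland, A. Bye, E. Ryeng, U. Wisløff and M. Langaas. Powerful extreme phenotype sampling designs and score tests for genetic association studies. *Stat. Med.* 37: 4234-4251. 2018

[13] R. Tao, D. Zeng and D.Y. Lin. Optimal designs of two-phase studies. *J. Amer. Stat. Assoc.* 115: 1946-1959. 2020

[14] M.-F. Balcan, E. Blais, A. Blum and L. Yang. Active property testing. *Proc. FOCS*; arXiv:1111.0897. 2012

[15] I. Diakonikolas, T. Gouleakis, D.M. Kane and S. Rao. Communication and memory efficient testing of discrete distributions. *Proc. COLT*; arXiv:1906.04709. 2019

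[16] R.M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20: 2217-2246. 2014

[17] O. Goldreich. *Introduction to Property Testing.* Cambridge University Press. 2017

[18] C.E. Shannon, R.G. Gallager and E.R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels, I. *Inform. Control* 10: 65-103. 1967

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Stat. Assoc.* 58: 13-30. 1963
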